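\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Structure of Fractional Variational Problems\\ with Local Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the fractional second Noether theorem to a characterization of the invariant Lagrangians. An action with Caputo derivatives of orders less than one is invariant under field-independent local transformations if and only if its Lagrangian is the sum of a pointwise invariant function and a polynomial of degree at most two with invariant action. For transformations that depend on the fields and their left derivatives we prove that, under a nondegeneracy condition, invariance forces this dependence to disappear. As an illustration we find all gauge invariant Lagrangians of first order in the Caputo derivatives for fractional Maxwell and scalar fields. Chern--Simons terms, Yang--Mills couplings and charged scalars do not occur.
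\end{abstract}

\section{Introduction}

The second theorem of \citet{noether} concerns actions whose symmetries contain arbitrary functions. It states that the Lagrange expressions of such an action satisfy one identity for each of these functions. Modern accounts, which include the converse, can be found in \citet{olver} and \citet{bashkirov}. The theorem does not say which Lagrangians have such symmetries, or which transformations can occur. Classically both questions have rich answers. A gauge invariant density depends on the potential only through the field strength (\citet{utiyama}), but an invariant \emph{action} may also contain Chern--Simons terms. The transformations may depend on the fields, as in Yang--Mills theory and general relativity (see \citet{wald}).

Fractional derivatives were brought into the calculus of variations by \citet{riewe} in order to describe friction. Euler--Lagrange equations for the Caputo derivative are given in \citet{agrawal}, and versions of the first Noether theorem in \citet{atanackovic} and \citet{cresson}. Fractional electrodynamics and its gauge transformations have been studied by \citet{herrmann}, \citet{lazo} and, recently, \citet{fritz}.

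The second theorem was extended to Caputo derivatives by \citet{malinowska}. She proved that invariance under $u\mapsto u+Tp$, where $p=(p_1,\ldots,p_r)$ is arbitrary and $T$ is a linear fractional differential operator independent of $u$, implies $r$ identities between the fractional Lagrange expressions. Later \citet{phillips} used the second theorem to discuss fractional gauge transformations, and \citet{herediallosa} derived Noether identities for general nonlocal Lagrangians. \citet{heredia} examines when a nonlocal total derivative is variationally trivial. As far as we know, neither the invariant Caputo Lagrangians nor their possible local symmetries have been determined. The closest results of this kind concern point symmetries: \citet{zhang} show that those of certain time-fractional systems of equations are affine in the unknowns, and \citet{cresson} find strong restrictions on transformations of time.

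The aim of this paper is to answer both questions for the functionals of \citet{malinowska}. We improve her theorem in two ways.
\begin{enumerate}
\item Under the same invariance hypothesis, with orders less than one, we prove that the Lagrangian itself is invariant at each point, up to a polynomial of degree at most two. For left-sided operators and compactly supported parameters the degree is at most one. The resulting conditions are necessary and sufficient (Theorems~\ref{th:single} and~\ref{th:multiple}).
\item We let the transformations depend nonlinearly on the fields and on their ordinary and left fractional derivatives of any orders, which includes transformations of the independent variables. We prove that for a nondegenerate Lagrangian every such symmetry is independent of the fields (Theorem~\ref{th:rigid}). For smooth autonomous Lagrangians of orders less than one, the same holds modulo auxiliary fields with no assumption of nondegeneracy.
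\end{enumerate}
Both statements are false for derivatives of order one. The proofs combine the causality of the left Caputo derivative with its antilocality, a property that goes back to \citet{segal} and, for one-sided operators, to \citet{ishikawa}.

Section~\ref{sec:frac} collects the facts on fractional derivatives that we use. Section~\ref{sec:main} treats single integrals (Subsection~\ref{sec:single}), multiple integrals (Subsection~\ref{sec:multiple}) and field-dependent transformations (Subsection~\ref{sec:dependent}). In Section~\ref{sec:example} we apply the results to the electromagnetic field.

\section{Fractional Derivatives}\label{sec:frac}

The standard formulas quoted here can be found in \citet{samko}. For $0<\alpha<1$ and $f\in C^1([a,b])$ the left Caputo derivative is
\[
{}^C_aD_t^\alpha f(t)=\frac1{\Gamma(1-\alpha)}\int_a^t(t-\tau)^{-\alpha}f'(\tau)\,d\tau ,
\]
and for $\alpha=1$ it is $f'$. This operator is bounded from $C^1([a,b])$ to $C([a,b])$. It is \emph{causal}: if $f$ vanishes on $[a,c]$, then so does its derivative. We write ${}_tI_b^\alpha$ and ${}_tD_b^\alpha$ for the right Riemann--Liouville integral and derivative.

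For $f\in C_c^\infty(\R)$ and $\gamma\ge0$ let $D_\pm^\gamma f$ be the Liouville derivatives, given by the Fourier multipliers $(\pm\ii\eta)^\gamma=|\eta|^\gamma e^{\pm\ii\pi\gamma\operatorname{sgn}(\eta)/2}$. If $f$ is supported in $(a,b)$, they agree on $[a,b]$ with the left and right Caputo derivatives of order $\gamma$. They are smooth functions, and for $\gamma\notin\N$ and $t\notin\operatorname{supp}f$ we have
\begin{equation}\label{kernel}
D_+^\gamma f(t)=\frac1{\Gamma(-\gamma)}\int_{-\infty}^t(t-\tau)^{-1-\gamma}f(\tau)\,d\tau .
\end{equation}
In $d$ variables, for $\gamma\in[0,\infty)^d$ and $\sigma\in\{\pm1\}^d$, we denote by $D_\sigma^\gamma$ the product of the partial derivatives $D_{\sigma_j}^{\gamma_j}$. To avoid repetitions we always take $\sigma_j=+1$ when $\gamma_j$ is an integer. We write $D_+^\gamma$ if all signs are positive, and put $|\gamma|=\sum\gamma_j$ and $\binom\gamma\nu=\prod\binom{\gamma_j}{\nu_j}$. Standard basis vectors are denoted by $e_j$.

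The first lemma is the known one-sided antilocality, in the form that we need.

\begin{lemma}[cf.\ \citet{ishikawa}]\label{lem:anti}
Let $0<\alpha<1$, $a<c<b$ and $g\in C([c,b])$. If $\int_c^b(t-\tau)^{-1-\alpha}g(t)\,dt=0$ for all $\tau\in(a,c)$, then $g=0$.
\end{lemma}

\begin{proof}
Differentiating repeatedly at a fixed $\tau$, we see that $(t-\tau)^{-1-\alpha}g(t)$ is orthogonal to all polynomials in $(t-\tau)^{-1}$. These are dense in $C([c,b])$.
\end{proof}

The next lemma says that left derivatives at a point can be prescribed freely. A version for the first partial derivatives of one order is Proposition~4.3 of \citet{fritz}.

\begin{lemma}\label{lem:indep}
Let $B\subset\R^d$ be an open box, $x\in B$, and let $\mathcal A\subset[0,\infty)^d$ be finite. There are $\chi_\eta\in C_c^\infty(B)$, $\eta\in\mathcal A$, such that $D_+^\beta\chi_\eta(x)=\delta_{\beta\eta}$ for all $\beta,\eta\in\mathcal A$.
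\end{lemma}

\begin{proof}
By taking products it suffices to treat $d=1$, and to show that the functionals $f\mapsto D_+^\beta f(x)$ are linearly independent. Suppose that $\sum c_\beta D_+^\beta f(x)=0$ for all $f\in C_c^\infty(B)$. Taking $f$ supported to the left of $x$, we get from \eqref{kernel} that $\sum_{\beta\notin\N}c_\beta(x-\tau)^{-1-\beta}/\Gamma(-\beta)$ vanishes on an interval. So $c_\beta=0$ for $\beta\notin\N$. The remaining functionals are ordinary derivatives, which are independent.
\end{proof}

We also need the usual symbol expansion (cf.\ \citet{hormander}). Put
\[
\omega_{\gamma\sigma}(\xi)=\prod_j e^{\ii\pi\gamma_j\sigma_j\xi_j/2},\qquad \xi\in\{\pm1\}^d .
\]

\begin{lemma}\label{lem:osc}
Let $\varphi\in C_c^\infty(\R^d)$ and $\xi\in\{\pm1\}^d$. For every $k$, as $\lambda\to+\infty$,
\[
e^{-\ii\lambda\xi\cdot x}D_\sigma^\gamma\big(e^{\ii\lambda\xi\cdot x}\varphi\big)
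=\omega_{\gamma\sigma}(\xi)\sum_{\nu\in\N^d,\ |\nu|<k}\binom\gamma\nu\lambda^{|\gamma|-|\nu|}(\ii\xi)^{-\nu}\partial^\nu\varphi+O(\lambda^{|\gamma|-k}),
\]
uniformly on $\R^d$ together with each derivative in $x$. In particular, outside $\operatorname{supp}\varphi$ the function $D_\sigma^\gamma(e^{\ii\lambda\xi\cdot x}\varphi)$ and its derivatives are $O(\lambda^{-\infty})$, that is, $O(\lambda^{-k})$ for every $k$.
\end{lemma}

\begin{proof}
The left side is obtained from $\varphi$ by the multiplier $\prod_j(\ii\sigma_j(\lambda\xi_j+\eta_j))^{\gamma_j}$. For $|\eta|\le\lambda/2$ this equals $\omega_{\gamma\sigma}(\xi)\lambda^{|\gamma|}\prod_j(1+\eta_j/(\lambda\xi_j))^{\gamma_j}$. Taylor's formula gives the stated terms with a remainder $O(\lambda^{|\gamma|-k}|\eta|^k)$. Since $\hat\varphi$ decreases rapidly, this remainder gives the stated error, and the region $|\eta|>\lambda/2$ contributes $O(\lambda^{-\infty})$.
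\end{proof}

The last lemma separates singular terms by scaling.

\begin{lemma}\label{lem:scale}
Let $0<\alpha<1$ and $\theta>1$. Let $A,C$ be continuous on $(0,b]$, with
\[
A(t)=t^{-\theta}\big(A_{-1}t^{-1}+A_0+O(t)\big),\qquad C(t)=t^{-\theta}\big(C_0+O(t)\big).
\]
If $\int_0^b(A\varphi+C\,D_+^\alpha\varphi)\,dt=0$ for all $\varphi\in C_c^\infty(0,b)$, then $A_{-1}=C_0=A_0=0$.
\end{lemma}

\begin{proof}
Fix a nonzero $\varphi_0\ge0$ in $C_c^\infty(1,2)$ and put $m_\rho=\int t^{-\rho}\varphi_0\,dt>0$. Fubini's theorem, the Beta integral and one integration by parts give
\[
\int_1^\infty t^{-\theta}D_+^\alpha\varphi_0\,dt=\frac{\Gamma(\theta+\alpha-1)}{\Gamma(\theta)}\int t^{1-\alpha-\theta}\varphi_0'\,dt=\frac{\Gamma(\theta+\alpha)}{\Gamma(\theta)}\,m_{\theta+\alpha}.
\]
Take $\varphi(t)=\varphi_0(t/\eps)$ and multiply the hypothesis by $\eps^\theta$. Since $D_+^\alpha\varphi_0$ vanishes for $t\le1$ and is $O(t^{-1-\alpha})$ at infinity, we obtain
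\[
A_{-1}m_{\theta+1}+\eps^{1-\alpha}C_0\frac{\Gamma(\theta+\alpha)}{\Gamma(\theta)}m_{\theta+\alpha}+\eps A_0m_\theta=O(\eps^{2-\alpha}),\qquad\eps\to0 .
\]
The claim follows because $0<1-\alpha<1<2-\alpha$.
\end{proof}

\section{Main Results}\label{sec:main}

We first characterize the Lagrangians that admit field-independent transformations, and then turn to transformations that depend on the fields. Throughout, $\D$ denotes the space of smooth real functions with compact support in the interior of the domain of integration.

\subsection{Single Integral Case}\label{sec:single}

Let $0<\alpha_k<1$ for $k=1,\ldots,n$. For $x\in C^1([a,b],\R^n)$ put
\[
Zx=\big(x,\,{}^C_aD_t^{\alpha_1}x^1,\ldots,{}^C_aD_t^{\alpha_n}x^n\big),
\]
and denote the points of $\R^{2n}$ by $z=(x,v)$. By a \emph{Lagrangian} we mean a function $L(t,z)$ such that $L$ and its gradient $L_z$ are continuous on $[a,b]\times\R^{2n}$. The action and its first variation are
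\[
\J(x)=\int_a^bL(t,Zx)\,dt,\qquad \delta\J(x;h)=\int_a^bL_z(t,Zx)\cdot Zh\,dt .
\]

We consider the transformations
\begin{equation}\label{trans}
\bar t=t,\qquad \bar x=x+Tp,\qquad (Tp)^k=\sum_{s=1}^rT^{ks}p_s .
\end{equation}
In \citet{malinowska} each $T^{ks}$ is a combination of Caputo derivatives with $C^1$ coefficients. We call $T$ \emph{left-sided} if all these derivatives are left ones. We let $p$ run through any linear space of parameters, and use only that the functions $h=Tp$ form a linear subspace $H$ of $C^1([a,b],\R^n)$. Define
\[
V_t=\{Zh(t):h\in H\}\subset\R^{2n},\qquad \ell(t)=L_z(t,0).
\]

\begin{definition}
The functional $\J$ is invariant under \eqref{trans} if $\J(x+h)=\J(x)$ for all $x\in C^1([a,b],\R^n)$ and all $h\in H$.
\end{definition}

If the functions $L_{v^k}(t,Zx(t))$ are absolutely continuous, then fractional integration by parts gives
\[
\delta\J(x;h)=\sum_k\int_a^bE_kh^k\,dt-\sum_kh^k(a)\,{}_tI_b^{1-\alpha_k}L_{v^k}\Big|_{t=a},\qquad E_k=L_{x^k}+{}_tD_b^{\alpha_k}L_{v^k}.
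\]
So for left-sided $T$, the vanishing of $\delta\J(x;Tp)$ for all $p\in\D^r$ means exactly that Malinowska's identities
\begin{equation}\label{noether}
\sum_{k=1}^n\tilde T^{ks}(E_k)=0,\qquad s=1,\ldots,r,
\end{equation}
hold in the sense of distributions, where $\tilde T^{ks}$ is the formal adjoint. We take this as the meaning of \eqref{noether} also when absolute continuity is not assumed.

The following lemma has no analogue for derivatives of order one.

\begin{lemma}\label{lem:single}
\begin{itemize}
\item[(i)] Let $M\in C([a,b],\R^{2n})$ vanish near $a$. If $\int_a^bM\cdot Zg\,dt=0$ for all $g\in\D^n$, then $M=0$.
\item[(ii)] Let $N$ be a Lagrangian such that $\int_a^bN(t,Zf)\,dt$ does not depend on $f\in\D^n$. Then $N$ is affine in $z$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $M=(M_x,M_v)$ and choose $c\in(a,b)$ with $M=0$ on $[a,c]$. For $g=\varphi e_k$ with $\varphi\in C_c^\infty(a,c)$, formula \eqref{kernel} gives
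\[
\int_a^c\varphi(\tau)\int_c^b(t-\tau)^{-1-\alpha_k}M_v^k(t)\,dt\,d\tau=0 .
\]
By Lemma~\ref{lem:anti}, $M_v=0$. The hypothesis then reads $\int M_x\cdot g\,dt=0$ for all $g$, so $M_x=0$.

(ii) The first variation at any $f\in\D^n$ in any direction $g\in\D^n$ vanishes. Hence $M=N_z(t,Zf)-N_z(t,0)$ is orthogonal to all $Zg$. By causality $M$ vanishes near $a$, so $M=0$ by (i). By Lemma~\ref{lem:indep}, $Zf(t)$ takes any prescribed value at a given interior point. Thus $N_z(t,z)=N_z(t,0)$ for $a<t<b$, and by continuity for all $t$.
\end{proof}

\begin{theorem}\label{th:single}
The following conditions are equivalent.
\begin{itemize}
\item[(a)] $\J$ is invariant under \eqref{trans}.
\item[(b)] $\delta\J(x;h)=0$ for all $x\in C^1([a,b],\R^n)$ and $h\in H$.
\item[(c)] There are symmetric matrices $S(t)$ and a function $G$ such that
\begin{equation}\label{structure}
L(t,z)=G(t,z)+\ell(t)\cdot z+\tfrac12S(t)z\cdot z,\qquad G(t,z+\zeta)=G(t,z)\quad\text{for }\zeta\in V_t ,
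\end{equation}
and for every $h\in H$ the function $SZh$ is continuous and
\begin{equation}\label{conserved}
\int_a^b\ell\cdot Zh\,dt=0,\qquad\int_a^bSZh\cdot Zx\,dt=0\quad\text{for all }x\in C^1([a,b],\R^n).
\end{equation}
\end{itemize}
If every $h\in H$ vanishes near $a$, then one can take $S=0$ in (c).
\end{theorem}

\begin{proof}
As in the classical case, (a) and (b) are equivalent because $\frac{d}{d\tau}\J(x+\tau h)=\delta\J(x+\tau h;h)$. If \eqref{structure} holds, then
\begin{equation}\label{increment}
\J(x+h)-\J(x)=\int_a^b\ell\cdot Zh\,dt+\int_a^bSZh\cdot Z\big(x+\tfrac12h\big)\,dt ,
\end{equation}
so (c) implies (a).

Assume (a). For $h\in H$, Lemma~\ref{lem:single}(ii) applies to $N(t,z)=L(t,z+Zh(t))-L(t,z)$. Hence for $\zeta\in V_t$ the vector
\[
\Lambda_t(\zeta)=L_z(t,z+\zeta)-L_z(t,z)
\]
does not depend on $z$. The map $\Lambda_t:V_t\to\R^{2n}$ is additive and continuous, so it is linear. Integrating $L_z(t,\tau\zeta)\cdot\zeta$ over $0\le\tau\le1$ gives $L(t,\zeta)-L(t,0)=\ell\cdot\zeta+\frac12\Lambda_t\zeta\cdot\zeta$. Therefore
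\begin{equation}\label{affine}
L(t,z+\zeta)-L(t,z)=\ell(t)\cdot\zeta+\Lambda_t\zeta\cdot\big(z+\tfrac12\zeta\big),\qquad\zeta\in V_t .
\end{equation}
Differentiation at $\zeta=0$ gives $(L_z(t,z)-\ell(t))\cdot\zeta=\Lambda_t\zeta\cdot z$. For $z=\eta\in V_t$ this says that $\Lambda_t\eta\cdot\zeta=\Lambda_t\zeta\cdot\eta$. So, with $\pi$ the orthogonal projection onto $V_t$, the matrix
\[
S(t)=\Lambda_t\pi+(\Lambda_t\pi)^\top-\pi\Lambda_t\pi
\]
is symmetric and agrees with $\Lambda_t$ on $V_t$. Define $G$ by the first formula of \eqref{structure}. The second formula is then \eqref{affine}. The function $SZh=L_z(t,Zh)-\ell$ is continuous. Taking $x=-h/2$ in \eqref{increment} gives the first condition of \eqref{conserved}, and the second follows.

Finally, if $h$ vanishes near $a$, then so does $SZh$, and $SZh=0$ by \eqref{conserved} and Lemma~\ref{lem:single}(i). If this holds for all $h\in H$, then $\Lambda_t=0$ and $S=0$.
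\end{proof}

For left-sided operators the nonlocal identities \eqref{noether} therefore split into algebraic ones.

\begin{corollary}\label{cor:split}
Let $T$ be left-sided and $H=T\D^r$. The identities \eqref{noether} hold for all $x\in C^1([a,b],\R^n)$ if and only if they hold for $x=0$ and
\[
\big(L_z(t,z)-L_z(t,0)\big)\cdot\zeta=0\qquad\text{for all } t\in[a,b],\ z\in\R^{2n},\ \zeta\in V_t .
\]
\end{corollary}

\begin{proof}
Every $h\in H$ vanishes near $a$, and $\int\ell\cdot Zh\,dt=\delta\J(0;h)$. So this is the equivalence of (b) and (c) with $S=0$.
\end{proof}

\begin{remark}
The quadratic term is needed for right derivatives. Let $n=3$, $L=x^3v^1+x^1x^2$ and $Tp=(0,p',D_-^{1-\alpha_1}p)$ with $p\in\D$. Since ${}_tI_b^{1-\alpha_1}D_-^{1-\alpha_1}p=p$, we have $\J(x+Tp)-\J(x)=\int(p\dot x^1+p'x^1)\,dt=0$. But the increment of $L$ depends on $z$, so $S=0$ is impossible.
\end{remark}

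\begin{remark}
The theorem fails as soon as one order equals one. If $\alpha_1=1$ and $0\ne\chi\in\D$, then $L=\chi'(x^1)^3+3\chi(x^1)^2v^1$ has zero action. It is invariant under $\bar x^1=x^1+p$, but is not of the form \eqref{structure}.
\end{remark}

\subsection{Multiple Integral Case}\label{sec:multiple}

Let $\Omega=\prod_{i=0}^m[a_i,b_i]$ with $m\ge0$, and let $D_i={}^C_{a_i}D_{x_i}^{\alpha_i}$ with $0<\alpha_i\le1$. For $u\in C^1(\Omega,\R^n)$ put $Zu=(u,D_0u,\ldots,D_mu)$, and denote the points of $(\R^n)^{m+2}$ by $z=(u,v_0,\ldots,v_m)$. For a density $\Lag(x,z)$ with $\Lag$ and $\Lag_z$ continuous, let
\begin{equation}\label{action}
\J(u)=\int_\Omega\Lag(x,Zu)\,dx,\qquad\delta\J(u;h)=\int_\Omega\Lag_z(x,Zu)\cdot Zh\,dx .
\end{equation}
The transformations are $\bar u=u+h$, where $h=Tp$ runs through a linear subspace $H$ of $C^1(\Omega,\R^n)$. Invariance, the spaces $V_x$ and the function $\ell(x)$ are defined as before.

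We say that a function vanishes \emph{near the initial faces} if for each $i$ it vanishes on a set $\{x_i\le c\}$ with $c>a_i$. If $h=0$ on $\{x_i\le c\}$, then $Zh=0$ there. When an index $i$ is fixed we write $x=(x_i,x')$.

Let $\alpha_i<1$ and $a_i<c<b_i$. Let $M=(M_u,M_0,\ldots,M_m)$ be continuous and vanish on $\{x_i\le c\}$, and let $g\in\D^n$ be supported in $\{x_i<c\}$. On $\{x_i>c\}$ all entries of $Zg$ vanish except $D_ig$. So \eqref{kernel} and Fubini's theorem give
\begin{equation}\label{key}
\int_\Omega M\cdot Zg\,dx=\frac1{\Gamma(-\alpha_i)}\int_{\{x_i<c\}}\psi\cdot g\,dx,\qquad
\psi(x)=\int_c^{b_i}(t-x_i)^{-1-\alpha_i}M_i(t,x')\,dt .
\end{equation}

\begin{lemma}\label{lem:multiple}
Let all $\alpha_i<1$.
\begin{itemize}
\item[(i)] If $M$ is continuous, vanishes near the initial faces and satisfies $\int_\Omega M\cdot Zg\,dx=0$ for all $g\in\D^n$, then $M=0$.
\item[(ii)] If $N$ and $N_z$ are continuous and $\int_\Omega N(x,Zf)\,dx$ does not depend on $f\in\D^n$, then $N$ is affine in $z$.
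\end{itemize}
\end{lemma}

\begin{proof}
(i) For each $i$, formula \eqref{key} shows that the continuous function $\psi$ vanishes on $\{x_i<c\}$. Lemma~\ref{lem:anti}, applied for each $x'$, gives $M_i=0$. Then $M_u=0$ as before.

(ii) Apply (i) to $M=N_z(x,Zf)-N_z(x,0)$. The multi-indices $0,\alpha_0e_0,\ldots,\alpha_me_m$ are distinct, so by Lemma~\ref{lem:indep} the value of $Zf$ at an interior point is arbitrary.
\end{proof}

\begin{theorem}\label{th:multiple}
Let all $\alpha_i<1$. The following conditions are equivalent.
\begin{itemize}
\item[(a)] $\J(u+h)=\J(u)$ for all $u\in C^1(\Omega,\R^n)$ and $h\in H$.
\item[(b)] $\delta\J(u;h)=0$ for all such $u$ and $h$.
\item[(c)] There are symmetric matrices $S(x)$ and a function $G$ such that
\[
\Lag(x,z)=G(x,z)+\ell(x)\cdot z+\tfrac12S(x)z\cdot z,\qquad G(x,z+\zeta)=G(x,z)\quad\text{for }\zeta\in V_x ,
\]
and for all such $u$ and $h$ the function $SZh$ is continuous and
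\[
\int_\Omega\ell\cdot Zh\,dx=\int_\Omega SZh\cdot Zu\,dx=0 .
\]
\end{itemize}
If every $h\in H$ vanishes near the initial faces, in particular if $H=T\D^r$ with $T$ left-sided, then one can take $S=0$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{th:single} uses only Lemma~\ref{lem:single} and the fact that $Z$ maps $C^1$ functions linearly to continuous ones and preserves vanishing near $a$. It applies unchanged, with the initial faces in place of $a$ and Lemma~\ref{lem:multiple} in place of Lemma~\ref{lem:single}.
\end{proof}

\subsection{Field-Dependent Case}\label{sec:dependent}

We keep the functional \eqref{action}, now with $\Lag$ of class $C^\infty$. Orders equal to one are allowed, but the set $\F=\{i:\alpha_i<1\}$ is assumed nonempty. Fix a finite set $\mathcal B\subset[0,\infty)^{m+1}$ and put $Yu=(D_+^\beta u)_{\beta\in\mathcal B}$ for $u\in\D^n$. We consider infinitesimal transformations $\bar u=u+\eps Q[u;p]$, where
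\begin{equation}\label{generator}
Q[u;p]=\sum_{s=1}^r\sum_{\gamma,\sigma}R_{s\gamma\sigma}(x,Yu)\,D_\sigma^\gamma p_s .
\end{equation}
The sum is finite, and the $R_{s\gamma\sigma}(x,y)$ are smooth $\R^n$-valued functions of $x\in\Omega$ and $y=(y_\beta)\in(\R^n)^{\mathcal B}$. Thus the parameters may carry left, right and mixed derivatives of any orders. For $u\in\D^n$ and $p\in\D^r$ the function $Q[u;p]$ is smooth on $\Omega$.

\begin{definition}\label{def:inf}
The functional $\J$ is infinitesimally invariant under \eqref{generator} if $\delta\J(u;Q[u;p])=0$ for all $u\in\D^n$ and $p\in\D^r$.
\end{definition}

This is the weak form of the Noether identities for $Q$, required only for compactly supported fields. Let $P_i=\Lag_{v_i}\in\R^n$ be the momenta, and put
\begin{align*}
K(x)&=\{w\in\R^n: w\cdot P_i(x,\cdot)\text{ is constant for every }i\in\F\},\\
K'(x)&=\{w\in\R^n: w\cdot P_i(x,\cdot)\text{ does not depend on }v_j\text{ for all }i,j\in\F\}.
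\end{align*}
Then $K(x)\subset K'(x)$. The space $K(x)$ describes the \emph{auxiliary fields}, whose fractional derivatives enter $\Lag$ at most linearly and with coefficients independent of the fields. Our assumption is the following.
\begin{itemize}
\item[(H)] There are a subspace $K\subset\R^n$ and a dense set of points $x\in\Omega$ at which $K(x)=K$ and, if some order equals one, also $K'(x)=K$.
\end{itemize}
By continuity, (H) implies that $K\subset K(x)$ for every $x$. If all orders are less than one and $\Lag$ does not depend on $x$, then (H) holds automatically. We call $\Lag$ \emph{nondegenerate} if (H) holds with $K=\{0\}$. This is much weaker than invertibility of the Hessian in the derivatives: the Maxwell density is nondegenerate (Section~\ref{sec:example}).

Fix $u\in\D^n$ and $i\in\F$. For $f\in\D^n$ supported in $\{x_i>c\}$, the function
\begin{equation}\label{Mf}
M^f=\Lag_z(x,Z(u+f))-\Lag_z(x,Zu)
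\end{equation}
is smooth and vanishes on $\{x_i\le c\}$. Let $\psi^f$ be the function attached to it in \eqref{key}. It is smooth on $\{x_i<c\}$. The next lemma restricts the linear relations that its derivatives can satisfy.

\begin{lemma}\label{lem:jets}
Let $\hat x$ be an interior point of $\Omega$, and let vectors $w_\kappa\in\R^n$ be given for $\kappa\in\N^{m+1}$, $|\kappa|\le k$. Suppose that
\begin{equation}\label{relation}
\sum_{|\kappa|\le k}w_\kappa\cdot\partial^\kappa\psi^f(\hat x)=0
\end{equation}
for all $c\in(\hat x_i,b_i)$ and all $f\in\D^n$ supported in $\{x_i>c\}$. Then, for $|\kappa|=k$, the function $w_\kappa\cdot P_i(\hat x,\cdot)$ does not depend on $v_j$, $j\in\F$. If all orders are less than one, it is constant.
\end{lemma}

\begin{proof}
Translate so that $\hat x_i=0$. Write $\alpha=\alpha_i$, $b=b_i$, $P=P_i$ and $\kappa=(\kappa_i,\kappa')$. We shall read \eqref{relation} as a single integral problem on the line $x'=\hat x'$.

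Let $\mathcal A$ be the set of the multi-indices $\nu$ and $\nu+\alpha_je_j$ in the variables $x'$, where $\nu\in\N^m$, $|\nu|\le k$ and $j\ne i$. Introduce variables $U=(U_\eta)_{\eta\in\mathcal A}$ and $W=(W_\eta)_{\eta\in\mathcal A}$ with entries in $\R^n$. Let $z_\nu$ be the point whose $u$-entry is $U_\nu$, whose $v_i$-entry is $W_\nu$, and whose $v_j$-entry is $U_{\nu+\alpha_je_j}$ for $j\ne i$. For a field $g\in\D^n$ put $U^g_\eta(t)=D_+^\eta g(t,\hat x')$. At $(U,W)=(U^g,D_+^\alpha U^g)$ we have $z_\nu=\partial^\nu Zg(t,\hat x')$. By the chain rule,
\[
\partial^\nu\big[P(x,Zg)\big](t,\hat x')=P^{(\nu)}\big(t,U^g(t),D_+^\alpha U^g(t)\big),
\]
where $P^{(\nu)}$ does not depend on $g$ and is a smooth function of $t\in[0,b]$ and of the $z_\mu$ with $\mu\le\nu$. Its derivative with respect to $z_\nu$ is $P_z(t,\hat x',z_0)$. Put
\[
N(t,U,W)=\sum_{|\rho|\le k}c_{\rho_i}\,t^{-1-\alpha-\rho_i}\,w_\rho\cdot P^{(\rho')}(t,U,W),\qquad c_q=\frac{\Gamma(1+\alpha+q)}{\Gamma(1+\alpha)}>0 .
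\]

Take $\chi_\eta(x')$ from Lemma~\ref{lem:indep}, for the point $\hat x'$, and let $f=\sum_\eta\varphi_\eta(x_i)\chi_\eta(x')$ with arbitrary $\varphi_\eta\in C_c^\infty((c,b),\R^n)$. (If $m=0$, then simply $f=\varphi$.) Then $U^{u+f}=U^u+\varphi$, and \eqref{relation} becomes
\[
\int_c^b\Big[N\big(t,U^u+\varphi,D_+^\alpha U^u+D_+^\alpha\varphi\big)-N\big(t,U^u,D_+^\alpha U^u\big)\Big]dt=0 .
\]
Apply Lemma~\ref{lem:single}(ii) on $[c,b]$ to this integrand, viewed as a Lagrangian for $\varphi$. Since $c>0$ is arbitrary, $N$ is affine in $(U,W)$ for $0<t\le b$. So $A_\eta=\partial N/\partial U_\eta$ and $C_\eta=\partial N/\partial W_\eta$ depend only on $t$, and
\begin{equation}\label{linear}
\int_0^b\big(A_\eta\cdot\varphi+C_\eta\cdot D_+^\alpha\varphi\big)\,dt=0\qquad\text{for all }\varphi\in C_c^\infty((0,b),\R^n).
\end{equation}

Now fix $\kappa$ with $|\kappa|=k$ and put $\theta=1+\alpha+\kappa_i$. Given any $z$, we may compute $A_\eta$ and $C_\eta$ at a constant point $(U,W)$ with $z_0=z$. The variable $z_{\kappa'}$ occurs in the term $\rho$ of $N$ only if $\rho'\ge\kappa'$. As $|\rho|\le|\kappa|$, this forces $\rho=\kappa$ or $\rho_i<\kappa_i$. Hence, if one of the variables $U_\eta$, $W_\eta$ occurs only as an entry of $z_{\kappa'}$, the derivative of $N$ with respect to it is the corresponding entry of
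\begin{equation}\label{leading}
t^{-\theta}\Big(c_{\kappa_i}\nabla_z(w_\kappa\cdot P)(\hat x,z)+O(t)\Big).
\end{equation}

For $j\in\F$, $j\ne i$, this applies to $U_\eta$ with $\eta=\kappa'+\alpha_je_j$, because the $j$th entry of $\eta$ is not an integer. The variable $W_\eta$ does not occur in $N$, so $C_\eta=0$, and \eqref{linear} gives $A_\eta=0$. Thus $\nabla_{v_j}(w_\kappa\cdot P)(\hat x,z)=0$.

Next take $\eta=\kappa'$. The function $C_{\kappa'}$ is the $v_i$-entry of \eqref{leading}. The variable $U_{\kappa'}$ is an entry of $z_{\kappa'}$, and possibly of $z_{\kappa'-e_j}$ when $\alpha_j=1$. So it occurs only in terms with $|\rho'|\ge|\kappa'|-1$, and for these $\rho_i\le\kappa_i+1$. Hence $t^{\theta+1}A_{\kappa'}$ is smooth on $[0,b]$. Lemma~\ref{lem:scale}, applied to each component of \eqref{linear}, gives $\nabla_{v_i}(w_\kappa\cdot P)(\hat x,z)=0$. If all orders are less than one, then $A_{\kappa'}$ is the $u$-entry of \eqref{leading}, and the same lemma gives also $\nabla_u(w_\kappa\cdot P)(\hat x,z)=0$.
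\end{proof}

\begin{theorem}\label{th:rigid}
Assume (H). If $\J$ is infinitesimally invariant under \eqref{generator}, then
\[
R_{s\gamma\sigma}(x,y)-R_{s\gamma\sigma}(x,0)\in K\qquad\text{for all }s,\gamma,\sigma,x,y .
\]
In particular, if $\Lag$ is nondegenerate, then $Q[u;p]$ does not depend on $u$.
\end{theorem}

\begin{proof}
By linearity in $p$ we may take $r=1$ and drop the index $s$. Let $\Pi$ be the orthogonal projection onto $K^\perp$. Fix $u\in\D^n$ and $l\in\{1,\ldots,n\}$. For a scalar function $g$, the derivative of $Q[u;p]$ with respect to $u$ in the direction $ge_l$ is
\[
Q'_u(g,p)=\sum_{\beta,\gamma,\sigma}q_{\beta\gamma\sigma}(x)\,D_+^\beta g\,D_\sigma^\gamma p,\qquad q_{\beta\gamma\sigma}=\frac{\partial R_{\gamma\sigma}}{\partial y_\beta^l}(x,Yu).
\]
By Lemma~\ref{lem:indep} the value of $Yu$ at an interior point is arbitrary. So it suffices to prove that $\Pi q_{\beta\gamma\sigma}=0$. Differentiating the invariance condition gives
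\begin{equation}\label{second}
\int_\Omega\Lag_{zz}(x,Zu)Z(ge_l)\cdot ZQ[u;p]\,dx+\int_\Omega\Lag_z(x,Zu)\cdot ZQ'_u(g,p)\,dx=0 .
\end{equation}
This identity is bilinear in $g,p\in\D$, so it holds for complex-valued $g$ and $p$ as well.

\emph{Step 1: opposite oscillations.} Let $i\in\F$ and $c\in(a_i,b_i)$. Let $f\in\D^n$ be supported in $\{x_i>c\}$, and let $g_0,p_0\in\D$ be supported in $\{x_i<c\}$. Fix $\xi\in\{\pm1\}^{m+1}$ and take
\[
g=e^{\ii\lambda\xi\cdot x}g_0,\qquad p=e^{-\ii\lambda\xi\cdot x}p_0 .
\]
We subtract \eqref{second} from the same identity for $u+f$. On $\{x_i\le c\}$ we have $Z(u+f)=Zu$ and $Y(u+f)=Yu$. Hence $Q$, $Q'$ and their images under $Z$ are the same there for $u$ and for $u+f$. On $\{x_i\ge c\}$ every $D_+^\beta g$ is $O(\lambda^{-\infty})$, with its derivatives, by Lemma~\ref{lem:osc}. All other factors grow at most polynomially in $\lambda$. It follows that the first integrals in the two identities differ by $O(\lambda^{-\infty})$, and that $Q'_{u+f}(g,p)-Q'_u(g,p)=O(\lambda^{-\infty})$ in $C^1(\Omega)$. Since $Z$ is bounded from $C^1$ to $C$, we are left with
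\begin{equation}\label{small}
\int_\Omega M^f\cdot ZQ'_u(g,p)\,dx=O(\lambda^{-\infty}),
\end{equation}
where $M^f$ is given by \eqref{Mf}.

In $Q'_u(g,p)$ the two exponentials cancel. By Lemma~\ref{lem:osc} it has in $C^1(\Omega)$ an asymptotic expansion $\sum_d\lambda^dB_d(g_0,p_0)$, with finitely many exponents $d$ above any given level. Here
\[
B_d(g_0,p_0)=\sum_{\nu,\kappa}(\ii\xi)^{-\nu}(-\ii\xi)^{-\kappa}\,b_{d\nu\kappa}(x)\,\partial^\nu g_0\,\partial^\kappa p_0
\]
is a finite sum, and
\begin{equation}\label{coefficients}
b_{d\nu\kappa}=\sum_{|\beta|+|\gamma|=d+|\nu|+|\kappa|}\binom\beta\nu\binom\gamma\kappa\,\omega_{\beta+}(\xi)\sum_\sigma\omega_{\gamma\sigma}(-\xi)\,q_{\beta\gamma\sigma}.
\end{equation}
From \eqref{small} we get $\int_\Omega M^f\cdot ZB_d(g_0,p_0)\,dx=0$ for every $d$. The function $B_d(g_0,p_0)$ is supported in $\operatorname{supp}p_0$, so \eqref{key} applies. Moreover $\psi^f$ takes values in $K^\perp$, because $K\subset K(x)$ for all $x$. Thus
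\begin{equation}\label{orthogonal}
\int_{\{x_i<c\}}\psi^f\cdot\Pi B_d(g_0,p_0)\,dx=0 .
\end{equation}
Only the values of $g_0$ near $\operatorname{supp}p_0$ matter here, so \eqref{orthogonal} holds for every $g_0\in\D$. Note that the operators $B_d$ do not depend on $i$, $c$ or $f$.

\emph{Step 2: $\Pi B_d=0$.} Suppose not. Then, for some $g_0\in\D$, the real or the imaginary part of $p_0\mapsto\Pi B_d(g_0,p_0)$ is a nonzero differential operator $\sum_{|\kappa|\le k}\mu_\kappa(x)\partial^\kappa$ with smooth coefficients in $K^\perp$. Let $k$ be its exact order. Choose an interior point $\hat x$ in the dense set of (H) at which some $\mu_\kappa$ with $|\kappa|=k$ is nonzero.

Integration by parts in \eqref{orthogonal} gives $\sum_\kappa(-\partial)^\kappa(\mu_\kappa\cdot\psi^f)=0$ in the interior of $\{x_i<c\}$. For $c>\hat x_i$, evaluation at $\hat x$ yields a relation \eqref{relation}. Its coefficients do not depend on $i$, $c$ or $f$, and $w_\kappa=(-1)^k\mu_\kappa(\hat x)$ for $|\kappa|=k$. We apply Lemma~\ref{lem:jets} for each $i\in\F$. It shows that these leading coefficients lie in $K'(\hat x)$, and in $K(\hat x)$ if all orders are less than one. In both cases they lie in $K$, by (H). They also lie in $K^\perp$, so they vanish. This is a contradiction.

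\emph{Step 3: separating the coefficients.} By Step~2, $\Pi b_{d\nu\kappa}=0$ for all $d$, $\nu$, $\kappa$ and $\xi$. Fix a real number $\rho$ and take $d=\rho-|\nu|-|\kappa|$ in \eqref{coefficients}. The sum then runs over the fixed finite set of pairs with $|\beta|+|\gamma|=\rho$. The products $\binom\beta\nu\binom\gamma\kappa$ span all polynomials in $(\beta,\gamma)$, and a polynomial can take arbitrary values on a finite set. Hence, for each pair $(\beta,\gamma)$,
\[
\sum_\sigma\omega_{\gamma\sigma}(-\xi)\,\Pi q_{\beta\gamma\sigma}=0\qquad\text{for all }\xi\in\{\pm1\}^{m+1}.
\]
Only the signs $\sigma_j$ with $\gamma_j\notin\N$ vary in this sum. Let the corresponding $\xi_j$ vary and fix the others. Up to a nonzero factor, the matrix of the resulting system is a tensor product of the $2\times2$ matrices $(e^{-\ii\pi\gamma_j\sigma_j\xi_j/2})_{\xi_j,\sigma_j}$. Their determinants are $-2\ii\sin\pi\gamma_j\ne0$. Therefore $\Pi q_{\beta\gamma\sigma}=0$.
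\end{proof}

Together, the two parts of this section determine both the transformations and the Lagrangian.

\begin{corollary}\label{cor:full}
Let all $\alpha_i<1$, let $\Lag$ be nondegenerate, and let the operator $Tp=Q[0;p]$ be left-sided. Then $\J$ is infinitesimally invariant under \eqref{generator} if and only if $Q[u;p]=Tp$ for all $u$ and condition (c) of Theorem~\ref{th:multiple} holds for $H=T\D^r$ with $S=0$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:multiple}. Conversely, $Q[u;p]=Tp$ by Theorem~\ref{th:rigid}. Let $h\in H$ and $u\in\D^n$. Differentiating $\delta\J(u;h)=0$ with respect to $u$ shows that $M=\Lag_{zz}(x,Zu)Zh$ satisfies the hypotheses of Lemma~\ref{lem:multiple}(i). So $M=0$. By Lemma~\ref{lem:indep} and continuity, $\Lag_z(x,z)\cdot Zh(x)$ does not depend on $z$. Thus $G=\Lag-\ell\cdot z$ is constant along $V_x$. Finally, $\int_\Omega\ell\cdot Zh\,dx=\delta\J(0;h)=0$.
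\end{proof}

\begin{remark}\label{rem:divergence}
Theorem~\ref{th:rigid} also holds for invariance up to a divergence. More generally, suppose that $\delta\J(u;Q[u;p])$ equals a finite sum of terms $\int_\Omega X[u;p]\,d\mu$, where $X$ is a scalar expression of the form \eqref{generator} and $\mu$ is a finite measure, for example the area of a face. The subtraction in Step~1 then produces the additional terms $\int_\Omega(X'_{u+f}-X'_u)(g,p)\,d\mu$. These are $O(\lambda^{-\infty})$ for the same reason as $Q'_{u+f}-Q'_u$, and the rest of the proof is unchanged.
\end{remark}

\begin{remark}
Consider $\bar x_j=x_j+\eps\Xi_j$, $\bar u=u+\eps\Phi$, where $\Xi_j$ and $\Phi$ have the form \eqref{generator} with coefficients depending on $(x,u)$. The generator is $Q=\Phi-\sum_j\Xi_j\partial_ju$, and the boundary term that comes from moving the domain is covered by Remark~\ref{rem:divergence}. Differentiating the coefficients of $Q$ with respect to $\partial_ju^l$, we see from Theorem~\ref{th:rigid} that invariance forces $\Xi_je_l\in K$ for every $l$. Hence $\Xi_j=0$ unless $K=\R^n$. Under (H), therefore, an action with at least one field that is not auxiliary has no local reparametrization symmetry of this form.
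\end{remark}

\begin{remark}
The restrictions in Theorem~\ref{th:rigid} are needed. In the following examples $m=0$, $t=x_0$ and $\alpha=\alpha_0<1$.
\begin{itemize}
\item[(i)] The components along $K$ may depend on the fields. Take $\Lag=(v^1)^2+(u^2)^2+(u^3)^2$ and $Q=p\,(0,u^3,-u^2)$.
\item[(ii)] One cannot drop (H) and replace $K$ by $K(t)$. For $q\in\D$ we have $D_+^\alpha(tq')=tD_+^\alpha q'+\alpha D_+^\alpha q$. So $\Lag=(v^3-tv^2-\alpha v^1)^2$ admits $Q=(q,q',tq')$ with $q=u^1p$. Here $K(t)$ is orthogonal to $(-\alpha,-t,1)$, while $(-\alpha,-t,1)\cdot Q=-\alpha u^1p$.
\item[(iii)] Right derivatives of the fields cannot be admitted in $Q$. The density $\Lag=u^1v^1+u^2v^2$ is nondegenerate, has $E_k=(D_+^\alpha+D_-^\alpha)u^k$, and admits the trivial symmetry $Q=p\,(E_2,-E_1)$.
\end{itemize}
\end{remark}

\section{Example}\label{sec:example}

Let $m=3$, let $A=(A_0,\ldots,A_3)$ be the electromagnetic potential, and put $F_{ij}=D_iA_j-D_jA_i$. The example of \citet{malinowska} is the density
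\[
\Lag_{\mathrm{em}}(A)=\frac1{8\pi}\Big(\sum_{j=1}^3F_{0j}^2-\sum_{1\le i<j\le3}F_{ij}^2\Big),
\]
which is invariant under
\begin{equation}\label{gauge}
\bar A_j=A_j+D_jp,\qquad p\in\D .
\end{equation}
We can now find all densities whose action has this symmetry. Let all $\alpha_i<1$. The entries of $Zh$ are $D_jp$ and $D_iD_jp$. The multi-indices $\alpha_je_j$ and $\alpha_ie_i+\alpha_je_j$, $i\le j$, are distinct. By Lemma~\ref{lem:indep}, at an interior point $V_x$ is the $14$-dimensional space of pairs $(A,v)$ in which the matrix $v$ is symmetric. By Theorem~\ref{th:multiple}, an action \eqref{action} is invariant under \eqref{gauge} if and only if
\[
\Lag=G(x,F)+\ell(x)\cdot z ,
\]
where the external source $\ell$ is conserved in the sense that $\int_\Omega\ell\cdot Zh\,dx=0$ for all $h=(D_jp)$. In particular, the Chern--Simons density $A_1F_{23}+A_2F_{31}+A_3F_{12}$ does not have an invariant action, although it does for orders equal to one.

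Next consider $r$ potentials $A^1,\ldots,A^r$ and a multiplet $\phi$ of real scalar fields. Let $\Lag$ be any smooth density whose Taylor polynomial of degree two at $z=0$ is
\[
\sum_{s=1}^r\Lag_{\mathrm{em}}(A^s)+\frac12\Big(|D_0\phi|^2-\sum_{j=1}^3|D_j\phi|^2-\mu^2|\phi|^2\Big),
\]
with a constant $\mu$. Assume only that at least two of the four orders are less than one. At $z=0$ the matrix $\Lag_{v_iv_i}$ is diagonal, and its zero diagonal entries correspond exactly to the components $A_i^s$. Using two different indices $i\in\F$ we get $K'(x)=\{0\}$, so $\Lag$ is nondegenerate. By Theorem~\ref{th:rigid}, every local symmetry of the form \eqref{generator} is independent of the fields. Consequently, no choice of the higher order terms of $\Lag$ makes the action invariant under
\[
\delta A^s_j=D_jp_s+\sum_{k,l}c^s_{kl}A_j^kp_l,\qquad\delta\phi=\sum_sp_s\tau_s\phi ,
\]
unless all structure constants $c^s_{kl}$ and all charge matrices $\tau_s$ vanish. Further nonlinear terms of the form \eqref{generator} do not help. A fractional theory of charged scalars or of Yang--Mills fields must therefore leave the class \eqref{action}, \eqref{generator}. This is consistent with \citet{herrmann}, whose coupling to matter is an infinite series of fractional integrals and derivatives.

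Finally, let all four orders be less than one. By Corollary~\ref{cor:full}, such a density admits a symmetry \eqref{generator} that reduces at zero fields to $\delta A_j^s=D_jp_s$, $\delta\phi=0$ if and only if
\[
\Lag=G\big(x,F^1,\ldots,F^r,\phi,D_0\phi,\ldots,D_3\phi\big).
\]

\end{document}
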